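\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\dr}{\Delta\mathbf{r}}
\newcommand{\cube}{\mathcal{C}_N}
\newcommand{\dg}{\mathrm{diag}}
\allowdisplaybreaks

\begin{document}

\title{When Do Non-Diagonal Moduli Help? Order-Optimal Sampling Rates for the Robust Multidimensional Chinese Remainder Theorem on a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust multidimensional Chinese remainder theorem (MD-CRT) estimates an integer vector to within $\tau$ from its remainders modulo $L$ integer matrices, each remainder having an error of at most $\tau$. We ask how small the absolute determinants of the moduli, i.e., the sampling rates, can be. The vector ranges over a $D$-dimensional cube of side $N$, errors are measured modulo the lattices, and any reconstruction rule is allowed. For $N\ge C\tau$ we determine the feasible lists of rates, in the maximum and Euclidean norms, up to a factor $C$ that depends only on $D$ and $L$.

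We then decide when non-diagonal moduli help. Let $Q$ be the least possible value of the largest rate, let $\rho\in\{1,\dots,L\}$ be congruent to $D$ modulo $L$, and let $N\ge C\tau^L$. In the maximum norm, $Q^L$ has order $N^D\tau^{L-\rho}$. Diagonal moduli need order $N^D\tau^{L-\gcd(D,L)}$, and the known single-stage and multi-stage conditions force at least order $N^D\tau^{D(L-1)}$. The non-diagonal advantage is therefore unbounded if $\rho\nmid L$. If $\rho\mid L$, it is absent even from the leading constant: for each fixed $\tau$ and for both classes of moduli, $Q^L/N^D\to((2\tau+1)^{L/\rho}-(2\tau)^{L/\rho})^\rho$ as $N\to\infty$. In the Euclidean norm with $L>D$, the optimal order is $N^D\tau^{L-1}$, and diagonal moduli attain it if and only if $D\mid L-1$.
\end{abstract}

\begin{IEEEkeywords}
Multidimensional Chinese remainder theorem (MD-CRT), robustness, dynamic range, sampling rate, non-separable sampling, converse bounds.
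\end{IEEEkeywords}

\section{Introduction}\label{s1}

The Chinese remainder theorem (CRT) recovers a large integer from several small remainders, such as the aliased frequencies seen by several low-rate samplers. Its robust version \cite{xia07,wang10,xiao14} keeps the reconstruction error below the bound on the remainder errors. Robustness is paid for in dynamic range. For scalar moduli, this tradeoff is analyzed in \cite{xiao17,hxiao18,nonuniform}, and the choice of moduli under a size bound is studied in \cite{yan26}.

In the multidimensional CRT (MD-CRT) and its robust version \cite{MD1,MD2}, the unknown is a vector in $\Z^D$ and the moduli are $L$ integer matrices. The absolute determinant of a modulus is the rate of the corresponding sampler. Diagonal moduli treat the coordinates separately, and Guo and Xia \cite{GX} asked whether non-diagonal moduli are fundamentally better. They proved that, without errors, the two classes have the same maximum dynamic range under a determinant bound. For two-dimensional moduli with a common left factor, they found non-diagonal factors with longer shortest vectors, which raises a sufficient error bound by a constant factor. They also gave a multi-stage framework that can raise this bound further, and they left the exchange of dynamic range for robustness as an open direction.

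A comparison of sufficient conditions cannot show that one class of moduli is better than the other. That requires lower bounds valid for all moduli in a class and for all reconstruction rules. This paper proves such bounds, together with matching constructions, when the unknown vector lies in a cube of side $N$. Errors are bounded by $\tau$ and are measured modulo the lattices. Throughout, constants $C$ depend only on $D$ and $L$.

We first determine the tradeoff for arbitrary rates $q_1,\dots,q_L$ and all $N\ge C\tau$. Define
\begin{equation}\label{eq:Phi}
\Phi(q)=\max\Big\{1,\ \max_{1\le d\le D}\frac{\min\{q,N^d\}}{\tau^d}\Big\}.
\end{equation}
In the maximum norm, and up to a constant factor in each rate, robust moduli exist exactly when
\[
\Phi(q_1)\cdots\Phi(q_L)\ge (N/\tau)^D
\]
(Theorem~\ref{th:region}). In general, the optimal designs use lattices with very \emph{short} vectors. Errors along these vectors are invisible, so no rate is spent on correcting them.

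We then compare the two classes. Write
\begin{equation}\label{eq:rho}
D=\kappa L+\rho,\quad 1\le\rho\le L,\qquad g=\gcd(D,L),
\end{equation}
where $\kappa\ge0$ and $\rho$ are integers. Note that $\rho=D$ when $L\ge D$. In the maximum norm there is a dichotomy (Theorem~\ref{th:dich}). If $\rho\nmid L$ and $N\ge C\tau^L$, the best diagonal moduli need a sampling rate larger than the optimum by a factor of order $\tau^{(\rho-g)/L}$, which is unbounded. If $\rho\mid L$, then for each fixed $\tau$ the ratio of the two rates tends to $1$ as $N\to\infty$, and we find their common leading constant. For the Euclidean norm we also determine the tradeoff up to constants (Theorem~\ref{th:eregion}). There, for $L>D$ and $N\ge C\tau^L$, the advantage is unbounded exactly when $D\nmid L-1$ (Theorem~\ref{th:edich}). Table~\ref{tab} collects the exponents.

\begin{table}[t]
\centering
\caption{Exponent $e$ in $Q^L\asymp N^D\tau^e$, where $Q$ is the least value of the largest rate and $N\ge C\tau^L$. Entries with $\ge$ are lower bounds.}
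\label{tab}
\begin{tabular}{lcc}
\toprule
Moduli & Max.\ norm & Euclidean, $L>D$\\
\midrule
Arbitrary & $L-\rho$ & $L-1$\\
Diagonal & $L-g$ & $L-1$ if $D\mid L-1$,\\
 & & $\ge L$ otherwise\\
As required in \cite{MD2,GX} & $\ge D(L-1)$ & $\ge D(L-1)$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier constructions are the fractional order CRT \cite{frac} and precoded modulo sampling \cite{pms}. They show that $D+1$ scalar remainders of linear combinations of the coordinates can replace $2D$ remainders of single coordinates. The idea of sharing a remainder among coordinates is taken from these works, and low-dimensional projections play a similar role in the grid-cell model of \cite{klukas}. The lower bounds in \cite{pms} count samplers and connections in the error-free setting, and robustness is studied there for particular precoders, with errors on the scalar outputs. In the MD-CRT, errors enter before the coordinates are combined, so large coefficients amplify them. We use only the coefficients $0$ and $1$, allow any $L$ and any rates, and prove optimality among all integer matrices.

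Section~\ref{s2} fixes the model. Section~\ref{s3} proves the tradeoff in the maximum norm, and Section~\ref{s4} proves the dichotomy. Section~\ref{s5} treats the Euclidean norm. Section~\ref{s6} works out a numerical example, and Section~\ref{s7} concludes.

\section{Preliminaries}\label{s2}

The numbers $D,L,N,\tau$ are positive integers. We put $X=N/\tau$ and assume $X>3$. The value of $C$ may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The unit vectors are $\vv e_1,\dots,\vv e_D$, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is either $\|\cdot\|_\infty$ or $\|\cdot\|_2$.

\begin{enumerate}[leftmargin=1.3em]
\item \textbf{Moduli and lattices:} A modulus is a nonsingular matrix $\vv M_i\in\Z^{D\times D}$. Its lattice is $\Lambda_i=\vv M_i\Z^D$, and its \emph{rate} is $|\det\vv M_i|$, the index of $\Lambda_i$ in $\Z^D$. Every finite-index sublattice arises in this way. A greatest common left divisor (gcld) of two moduli generates the sum of their lattices. A least common right multiple (lcrm) generates the intersection.

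\item \textbf{Erroneous remainders:} The unknown $\vv f$ lies in $\cube=\{0,\dots,N-1\}^D$. The observations are the vector remainders
\[
\tilde{\vv r}_i\equiv\vv f+\dr_i \pmod{\Lambda_i},\qquad i\in[L],
\]
where $\dr_i\in\Z^D$ and $\|\dr_i\|\le\tau$.

\item \textbf{Robustness:} The moduli are \emph{$(N,\tau)$-robust} if some function $\tilde{\vv f}\in\R^D$ of the observations satisfies $\|\tilde{\vv f}-\vv f\|\le\tau$ for all $\vv f\in\cube$ and all allowed errors.

\item \textbf{Confusable vectors:} Two points of $\cube$ are \emph{confusable} if they can produce the same observations. For robust moduli, confusable points are at distance at most $2\tau$. In the maximum norm the converse also holds: in each coordinate, output the midpoint of the extreme values consistent with the observations.

\item \textbf{Least rates:} For $p\in\{2,\infty\}$, $Q_p$ is the minimum of $\max_i|\det\vv M_i|$ over all lists of $L$ moduli that are $(N,\tau)$-robust in $\|\cdot\|_p$. The minimum over diagonal moduli is $Q_{p,\dg}$.

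\item \textbf{Reduced bases:} Every sublattice of $\Z^D$ of index $q$ has a basis with $\prod_j\|\vv b_j\|_1\lesssim q$ \cite{LLL}.

\item \textbf{Primes:} By Bertrand's postulate, $(x,2^Lx]$ contains at least $L$ primes for every real $x\ge1$.

\item \textbf{Rado's theorem} (defect form \cite{rado,oxley}): For subspaces $W_1,\dots,W_n$ of $\R^D$, the largest rank of a list of vectors $\vv w_\nu\in W_\nu$, $\nu\in[n]$, equals
\[
\min_{A\subseteq[n]}\Big(\dim\sum_{\nu\in A}W_\nu+n-|A|\Big).
\]
\end{enumerate}

Our errors may carry a remainder across the boundary of the fundamental parallelepiped (FPD) $\vv M_i[0,1)^D\cap\Z^D$. This matches the periodicity of the discrete Fourier transform. Excluding such errors would make the problem degenerate. For example, $\left(\begin{smallmatrix}q&0\\Tq&1\end{smallmatrix}\right)$ has the same lattice as $\dg(q,1)$, but its FPD consists of points $(x,Tx)$, so it would admit no nonzero error once $T>\tau$. Our constructions of course remain valid if boundary crossings do not occur.

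\section{Tradeoff Between Rates, Range and Robustness}\label{s3}

We first bound what the existing frameworks can achieve. We then give a counting bound and a construction, and combine them into the tradeoff for the maximum norm.

\subsection{The Cost of the Existing Frameworks}

The multi-stage robust MD-CRT \cite{GX} covers the current moduli by groups, replaces each group by an lcrm, and repeats until one modulus remains. The single-stage version \cite{MD2} uses one group. Each group has a reference $\vv A$. For every other member $\vv B$, the sufficient conditions in these papers require all nonzero vectors in the lattice of $\mathrm{gcld}(\vv A,\vv B)$ to have norm greater than $4\tau$.

\begin{prop}\label{pr:old}
Suppose that this requirement holds for some grouping, and that error-free remainders distinguish the points of $\cube$. Let $E$ be the number of integer vectors of norm at most $\tau$. Then
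\[
\prod_i|\det\vv M_i|\ge N^DE^{L-1}\gtrsim N^D\tau^{D(L-1)}.
\]
\end{prop}

\begin{proof}
Suppose that $\vv f+\dr_a$ is known modulo $\vv A$ and $\vv f+\dr_b$ is known modulo $\vv B$. Then $\dr_a-\dr_b$ is known modulo their gcld. Its norm is at most $2\tau$, so it is known exactly. Hence $\vv f+\dr_a$ is also known modulo $\vv B$. By induction over the stages, the observations determine all differences $\dr_i-\dr_1$. With $\dr_1=\vv 0$, the $N^DE^{L-1}$ choices of $(\vv f,\dr_2,\dots,\dr_L)$ therefore give distinct observations.
\end{proof}

\subsection{A Counting Bound for Arbitrary Moduli}

\begin{lemma}\label{lm:cells}
Let $\Lambda\subseteq\Z^D$ have index at most $q$. Then $\cube$ can be partitioned into $K\lesssim\Phi(q)$ cells such that the difference of two points in a cell is congruent modulo $\Lambda$ to an integer vector of $\ell_1$ norm at most $\tau$. If all nonzero vectors of $\Lambda$ have Euclidean norm at least $\varepsilon\tau$, then also $K\lesssim(D+1/\varepsilon)^Dq/\tau^D$.
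\end{lemma}

\begin{proof}
Take a reduced basis, and put $\beta_j=\|\vv b_j\|_1\ge1$ and $n_j=\lceil D\beta_j/\tau\rceil$. Write $\vv f=\sum_jx_j\vv b_j$. Cramer's rule and Hadamard's inequality give $|x_j|\lesssim N/\beta_j$. Label $\vv f$ by the $D$ numbers $\lfloor n_jx_j\rfloor\bmod n_j$, and let a cell consist of the points with given labels.

If $\vv f,\vv f'$ lie in one cell, then $x_j-x_j'$ is within $1/n_j$ of an integer. Thus $\vv f-\vv f'$ is congruent to a vector, necessarily integral, of $\ell_1$ norm at most $\sum_j\beta_j/n_j\le\tau$.

If $\beta_j\le\tau/D$, the $j$-th label is constant. Otherwise $n_j\le2D\beta_j/\tau$, and the label takes $\lesssim\min\{\beta_j,N\}/\tau$ values. If $d\ge1$ indices are of the second kind, then $K\lesssim\min\{q,N^d\}/\tau^d$, and if none is, then $K=1$. The last claim follows from $n_j\le(D+1/\varepsilon)\beta_j/\tau$.
\end{proof}

Let $K_i$ be the number of cells for $\Lambda_i$. Two points that share a cell for every $i$ are confusable in either norm. The set $\cube\cap(2\tau+1)\Z^D$ has at least $(X/3)^D$ points, at mutual distances greater than $2\tau$. So moduli that are robust in either norm satisfy
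\begin{equation}\label{eq:cells}
K_1\cdots K_L\ge(X/3)^D.
\end{equation}
In particular, if no $\Lambda_i$ has a nonzero vector shorter than $\tau$, then the product of the rates is $\gtrsim N^D\tau^{D(L-1)}$ for every reconstruction rule. Short lattice vectors are thus necessary to improve on the order in Proposition~\ref{pr:old}.

\subsection{Moduli Defined by Sums of Coordinates}

Put $\Gamma=4D\tau+1$. We define each $\Lambda_i$ as the set of $\vv h\in\Z^D$ satisfying a possibly empty list of congruences
\begin{equation}\label{eq:cong}
\vv a_\nu^\top\vv h\equiv0\pmod{\Gamma p_\nu},
\end{equation}
where $\vv a_\nu\in\{0,1\}^D$ and $p_\nu$ is a positive integer. Let $i(\nu)$ be the modulus to which congruence $\nu$ belongs. The rate of $\vv M_i$ is at most the product of its numbers $\Gamma p_\nu$.

\begin{lemma}\label{lm:align}
Suppose that for each $j\in[D]$ there is an index $\nu_j$ with $\vv a_{\nu_j}=\vv e_j$, and that every nonzero $\vv h\in\bigcap_i\Lambda_i$ has $\|\vv h\|_\infty\ge N+2\tau$. Then the moduli are $(N,\tau)$-robust in the maximum norm. If all $\nu_j$ belong to one modulus, they are also $(N,\tau)$-robust in the Euclidean norm.
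\end{lemma}

\begin{proof}
We use the following procedure.
\begin{description}[leftmargin=1.3cm]
\item[Step 1:] Compute $y_\nu=\vv a_\nu^\top\tilde{\vv r}_{i(\nu)}$ and $\vv y=(y_{\nu_1},\dots,y_{\nu_D})^\top$.
\item[Step 2:] Let $\delta_\nu$ be the residue of $y_\nu-\vv a_\nu^\top\vv y$ modulo $\Gamma$ that lies in $[-2D\tau,2D\tau]$.
\item[Step 3:] Output an integer vector $\tilde{\vv f}\in[-\tau,N-1+\tau]^D$ with $\vv a_\nu^\top\tilde{\vv f}\equiv y_\nu-\delta_\nu\pmod{\Gamma p_\nu}$ for all $\nu$.
\end{description}
Put $\epsilon_\nu=\vv a_\nu^\top\dr_{i(\nu)}$ and $\boldsymbol\epsilon=(\epsilon_{\nu_1},\dots,\epsilon_{\nu_D})^\top$. Then $|\epsilon_\nu|\le D\tau$, $\|\boldsymbol\epsilon\|_\infty\le\tau$, and $y_\nu\equiv\vv a_\nu^\top\vv f+\epsilon_\nu\pmod{\Gamma p_\nu}$. Hence $\delta_\nu=\epsilon_\nu-\vv a_\nu^\top\boldsymbol\epsilon$, and $\vv f+\boldsymbol\epsilon$ is a solution in Step~3. Two solutions differ by a vector of $\bigcap_i\Lambda_i$ of maximum norm less than $N+2\tau$, so $\tilde{\vv f}=\vv f+\boldsymbol\epsilon$. If all $\nu_j$ belong to modulus $l$, then $\boldsymbol\epsilon=\dr_l$.
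\end{proof}

In our constructions, Step~3 is an integer program in a bounded number of variables. For fixed $D$ and $L$ it is solvable in polynomial time \cite{lenstra}.

The congruences $\nu_1,\dots,\nu_D$ force $\bigcap_i\Lambda_i\subseteq\Gamma\Z^D$, and $\Gamma X\ge N+2\tau$. The second hypothesis of Lemma~\ref{lm:align} therefore holds whenever
\begin{equation}\label{eq:free}
\begin{gathered}
\vv z\in\Z^D,\quad\|\vv z\|_\infty\le X,\quad p_\nu\mid\vv a_\nu^\top\vv z\ \text{ for all }\nu\\
\Longrightarrow\quad\vv z=\vv 0.
\end{gathered}
\end{equation}
The next lemma achieves this for prescribed sizes of the $p_\nu$, losing only a constant factor.

\begin{lemma}\label{lm:design}
Let $1\le n\le D$ and $m\le L$, and let $P_1,\dots,P_m\in[1,X]$ satisfy $\prod_iP_i\ge X^n$. There are vectors $\vv a_i\in\{0,1\}^n$, including all $n$ unit vectors, and positive integers $p_i\lesssim P_i$ for which \eqref{eq:free} holds in $\Z^n$.
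\end{lemma}

\begin{proof}
\emph{The vectors.} Note that $m\ge n$. Order the indices so that $P_1\ge\dots\ge P_m$, and put index $j$ into bin $j$ for $j\le n$. Go through the other indices in turn. Put $i$ into any bin in which the product of the $P$'s would remain at most $X$. If there is no such bin, call $i$ \emph{shared}. Let $X/\alpha_j$ be the final product in bin $j$. Then
\begin{equation}\label{eq:shared}
1\le\alpha_j<P_i\le P_j\qquad(i\text{ shared},\ j\le n),
\end{equation}
and $\prod_{i\text{ shared}}P_i\ge\prod_j\alpha_j$.

Starting at $0$, lay out consecutive half-open intervals $A_1,\dots,A_n$ of lengths $\log\alpha_j$. Starting again at $0$, lay out consecutive half-open intervals $B_i$ of lengths $\log P_i$, for the shared $i$ in increasing order. The $B_i$ cover the $A_j$. Put $S_i=\{j:A_j\cap B_i\ne\emptyset\}$. If $i<i'$, no element of $S_i$ exceeds an element of $S_{i'}$. Let $\vv a_i$ be the indicator vector of $S_i$ if $i$ is shared, and let $\vv a_i=\vv e_j$ if $i$ is in bin $j$.

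\emph{The integers.} Put $K=8\cdot3^D+4L$. For $i>n$, fix distinct primes $p_i\in(KP_i,2^LKP_i]$. For $j\le n$, choose $p_j$ independently and uniformly among the integers in $(KP_j,2KP_j]$ that are divisible by none of these primes. There are at least $KP_j-1-L(P_j+1)\ge KP_j/2$ choices. If $i$ is shared, a residue class modulo $p_i$ contains at most $P_j/P_i+1\le2P_j/P_i$ of them, by \eqref{eq:shared}. Thus, for every integer $b$,
\begin{equation}\label{eq:prob}
\Pr[p_j\equiv b\ (\mathrm{mod}\ p_i)]\le\frac{4}{KP_i}.
\end{equation}

\emph{Short solutions.} The integers $p_i$ in bin $j$ are pairwise co-prime, and their product $u_j$ exceeds $X/\alpha_j$. A vector satisfying the premise of \eqref{eq:free} therefore has $z_j=u_jy_j$ with integers $|y_j|<\alpha_j$.

Fix such a $\vv y\ne\vv 0$, with support $J$. Let $I$ be the set of shared $i$ for which $S_i$ meets $J$. Since $\alpha_j>1$ on $J$, the covering property gives $I\ne\emptyset$ and $\prod_{i\in I}P_i\ge\prod_{j\in J}\alpha_j$. For $i\in I$ we must have
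\begin{equation}\label{eq:event}
\sum_{j\in S_i\cap J}u_jy_j\equiv0\pmod{p_i}.
\end{equation}
No term is divisible by $p_i$, because $0<|y_j|<\alpha_j<p_i$ and $p_i\nmid u_j$. So \eqref{eq:event} is impossible if some $S_i\cap J$ has one element.

Otherwise, the indices $j(i)=\max(S_i\cap J)$ are strictly increasing on $I$, since $j(i)\le\min(S_{i'}\cap J)<j(i')$ for $i<i'$. Given $p_1,\dots,p_{j(i)-1}$, condition \eqref{eq:event} says that $p_{j(i)}$ lies in one particular class modulo $p_i$. Reveal $p_1,\dots,p_n$ in order and apply \eqref{eq:prob}. The probability that all conditions \eqref{eq:event} hold is at most
\[
\prod_{i\in I}\frac4{KP_i}\le\frac4K\prod_{j\in J}\alpha_j^{-1}.
\]
At most $\prod_{j\in J}(2\alpha_j)$ vectors $\vv y$ have support $J$. Summing over $J$, a nonzero short solution exists with probability at most $4\cdot3^n/K<1/2$.
\end{proof}

\subsection{The Feasible Sampling Rates}

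For $0\le k<D$, definition \eqref{eq:Phi} gives
\begin{equation}\label{eq:shape}
\Phi(q)=X^k\max\Big\{1,\frac q{N^k\tau}\Big\},\quad N^k\le q\le N^{k+1}.
\end{equation}
Also, $\Phi(q)=1$ for $q\le1$ and $\Phi(q)=X^D$ for $q\ge N^D$.

\begin{thm}\label{th:region}
There is $C=C(D,L)$ such that the following hold in the maximum norm for all $N\ge C\tau$ and $q_1,\dots,q_L\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $(N,\tau)$-robust moduli with $|\det\vv M_i|\le q_i$ exist, then $\prod_i\Phi(Cq_i)\ge(N/\tau)^D$.
\item If $\prod_i\Phi(q_i/C)\ge(N/\tau)^D$, then such moduli exist.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{lm:cells} and \eqref{eq:cells}, $\prod_i\Phi(q_i)>X^D/C$ for large $C$. Let $\Phi^+(q)$ be the least integer power of $X$ that is at least $\Phi(q)$. By \eqref{eq:shape},
\[
\Phi(Cq)\ge\min\{C\Phi(q),\Phi^+(q)\}.
\]
If $\Phi(Cq_i)\ge C\Phi(q_i)$ for some $i$, we are done, as $\Phi$ is nondecreasing. Otherwise $\prod_i\Phi(Cq_i)\ge\prod_i\Phi^+(q_i)$. The right side is an integer power of $X$ exceeding $X^D/C\ge X^{D-1}$, so it is at least $X^D$.

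(b) Write $\Phi(q_i/C)=X^{k_i}P_i$ with an integer $k_i\ge0$ and $1\le P_i<X$. Choose disjoint sets $T_i\subseteq[D]$ with $|T_i|\le k_i$ and total size $\min\{D,\sum_ik_i\}$. For each $j\in T_i$, give $\Lambda_i$ a congruence \eqref{eq:cong} with $\vv a_\nu=\vv e_j$ and $p_\nu=\lfloor X\rfloor+1$.

If $n>0$ coordinates remain, then $\prod_iP_i\ge X^n$. Apply Lemma~\ref{lm:design} on these coordinates to the indices with $P_i>1$, and add the congruence given by $(\vv a_i,p_i)$ to $\Lambda_i$. All unit vectors now occur and \eqref{eq:free} holds, so Lemma~\ref{lm:align} gives robustness.

The rate of $\vv M_i$ is $\lesssim N^{k_i}\tau P_i$ if $P_i>1$, and $\lesssim N^{k_i}$ if $P_i=1$ and $k_i>0$. By \eqref{eq:shape}, each of these quantities is at most $q_i/C$ in its case, and the implied constants do not depend on $C$. In the remaining case the rate is $1$. So all rates are at most $q_i$ when $C$ is large.
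\end{proof}

\begin{cor}\label{cor:Q}
For $N\ge C\tau$, we have $Q_\infty^L\asymp N^D\tau^{L-\rho}$.
\end{cor}

\begin{proof}
By \eqref{eq:shape}, $\Phi(q)\ge X^{D/L}$ if and only if $q\ge q_0$, where $q_0=N^\kappa\tau X^{\rho/L}$. Hence $Q_\infty\asymp q_0$, and $q_0^L=N^D\tau^{L-\rho}$.
\end{proof}

\section{Diagonal Versus Non-Diagonal Moduli}\label{s4}

This section uses the maximum norm. We find the order of $Q_{\infty,\dg}$, prove a lower bound on $Q_\infty$ with an explicit constant, and show that diagonal moduli attain that bound asymptotically when $\rho\mid L$.

\subsection{The Best Diagonal Moduli}

Let the moduli $\vv M_i=\dg(m_{i1},\dots,m_{iD})$ be robust, where we may take $m_{ij}\ge1$. Fix $j$ and consider the points $x\vv e_j\in\cube$ with $(2\tau+1)\mid x$. Suppose that two of them have the same value of $\lfloor(x\bmod m_{ij})/(2\tau+1)\rfloor$ for every $i$. Then errors along $\vv e_j$ can move each pair of remainders to a common integer between them, which contradicts robustness. Therefore
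\begin{equation}\label{eq:diagcount}
\prod_{i=1}^L\Big\lceil\frac{m_{ij}}{2\tau+1}\Big\rceil\ge\frac X3,\qquad j\in[D].
\end{equation}
This argument also applies in the Euclidean norm, and it uses no error that crosses an FPD boundary.

\begin{thm}\label{th:diag}
For $N\ge C\tau^L$, we have $Q_{\infty,\dg}^L\asymp N^D\tau^{L-g}$.
\end{thm}

\begin{proof}
Let all rates be at most $q$. Form a bipartite graph by joining modulus $i$ to coordinate $j$ when $m_{ij}>2\tau+1$. The factor in \eqref{eq:diagcount} is at most $m_{ij}/\tau$ for an edge and is $1$ otherwise. Since $X>3$, no coordinate is isolated.

Some connected component has $l$ moduli and $d$ coordinates with $d/l\ge D/L$. It has at least $l+d-1$ edges. Multiplying \eqref{eq:diagcount} over its coordinates gives $q^l\ge(X/3)^d\tau^{l+d-1}$, so
\[
q^L\gtrsim N^{dL/l}\tau^{L-L/l}.
\]
If $dL=Dl$, then $L/g$ divides $l$, and $L/l\le g$. Otherwise $dL\ge Dl+1$, and the right side is at least $N^D\tau^L(N/\tau^L)^{1/l}$. Both cases give the lower bound.

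For the upper bound, split the moduli and coordinates into $g$ separate systems, each with $l=L/g$ moduli and $d=D/g$ coordinates. Put $q_1=(N^d\tau^{l-1})^{1/l}$ and $\beta=\log(q_1/\tau)$. In each system, for $j\in[d]$ and $i\in[l]$, let
\begin{align*}
A_j&=[(j-1)\log N,\ j\log N-\log\tau],\\
B_i&=[(i-1)\beta,\ i\beta],
\end{align*}
and let $\log P_{ij}$ be the length of $A_j\cap B_i$. Since $l\beta=d\log N-\log\tau$, the $B_i$ cover the $A_j$, and $\prod_iP_{ij}=X$.

When $P_{ij}>1$, put $m_{ij}=\Gamma p_{ij}$, with primes $p_{ij}\in(P_{ij},2^LP_{ij}]$ that are distinct for each fixed $j$. Set all other diagonal entries to $1$. Then \eqref{eq:free} holds, and Lemma~\ref{lm:align} gives robustness.

If $P_{ij}>1$ for $t\ge1$ values of $j$, then $B_i$ contains $t-1$ gaps between the $A_j$, each of length $\log\tau$. Hence $\tau^{t-1}\prod_jP_{ij}\le q_1/\tau$. So every rate is $\lesssim q_1$, and $q_1^L=N^D\tau^{L-g}$.
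\end{proof}

\subsection{An Explicit Lower Bound for Arbitrary Moduli}

Since $g=\gcd(\rho,L)$, the exponents in Corollary~\ref{cor:Q} and Theorem~\ref{th:diag} agree exactly when $\rho\mid L$. Non-diagonal moduli might still gain a constant factor in that case. To rule this out, put $s=2\tau$ and
\[
\Psi_k=(s+1)^k-s^k,\qquad k\ge1\text{ real}.
\]
We need two lemmas. The first is a deletion--contraction count akin to the formula for lattice points in zonotopes \cite{stanley}. The second is a version of reliability bounds for graphs and matroids \cite{polesskii,karger}. We include both proofs.

\begin{lemma}\label{lm:sums}
Let $\vv d_1,\dots,\vv d_n$ lie in a real vector space. The number of distinct sums $\sum_\nu x_\nu\vv d_\nu$ with integers $|x_\nu|\le\tau$ is at least $\sum_As^{|A|}$, where $A$ runs over the subsets of $[n]$ that index linearly independent vectors.
\end{lemma}

\begin{proof}
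Use induction on $n$, the case $n=0$ being trivial. Let $T$ be the set of sums for the first $n-1$ vectors. If $\vv d_n=\vv 0$, neither side changes. Otherwise, allowing $|x_n|\le\tau$ adds at least $s$ points on each line parallel to $\vv d_n$ that meets $T$. So there are at least $|T|+s|T'|$ sums, where $T'$ is the image of $T$ modulo $\R\vv d_n$. By induction, $|T|$ accounts for the sets $A$ that omit $n$, and $s|T'|$ accounts for those that contain $n$.
\end{proof}

\begin{lemma}\label{lm:span}
Let $k=L/\rho$. Suppose that $\varphi_1,\dots,\varphi_L$ lie in a space of dimension $\rho$, and that $(\varphi_i)_{i\in I}$ has rank at least $|I|/k$ for every $I\subseteq[L]$. Then $\sum_Bs^{L-|B|}\ge\Psi_k^\rho$, where $B$ runs over the subsets of $[L]$ that index spanning families.
\end{lemma}

\begin{proof}
Let the vectors arrive at independent exponential times of rate $1$. By time $t=\ln((s+1)/s)$, each has arrived with probability $1/(s+1)$. So the sum equals $(s+1)^L$ times the probability that the arrived vectors span by time $t$.

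When the current span has dimension $\rho-c$, it contains at most $k(\rho-c)$ of the vectors. At least $kc$ vectors lie outside it, and none of them has arrived. Given the past, the wait for the next increase in dimension is thus exponential with rate at least $kc$.

The spanning time is therefore stochastically dominated by a sum of independent exponentials with rates $k\rho,\dots,2k,k$. This sum is distributed as the maximum of $\rho$ independent exponentials of rate $k$. The probability is at least $(1-e^{-kt})^\rho=\Psi_k^\rho/(s+1)^L$.
\end{proof}

\begin{thm}\label{th:sharp}
There is $C=C(D,L)$ such that, for $N\ge(2\tau)^C$,
\[
Q_\infty^L\ge N^D\big((2\tau+1)^{L/\rho}-(2\tau)^{L/\rho}\big)^\rho.
\]
\end{thm}

\begin{proof}
Put $k=L/\rho$, and take robust moduli with rates at most $q$. We may assume $q\le3\tau N^{D/L}$, since otherwise the bound is clear. Let $V_i$ be the real span of the vectors of $\Lambda_i$ of maximum norm at most $4\tau$, and let $U_i=V_i^\perp$.

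\emph{Part 1: the spaces $U_i$ are evenly spread.} We claim that
\begin{equation}\label{eq:spread}
\dim\sum_{i\in I}U_i\ge\frac DL|I|=\Big(\kappa+\frac1k\Big)|I|,\qquad I\subseteq[L].
\end{equation}
Let $W=\bigcap_{i\in I}V_i=(\sum_{i\in I}U_i)^\perp$ have dimension $w$. We may assume $I\ne\emptyset$ and $w>0$.

By Cramer's rule, the orthogonal complement of integer vectors with entries bounded by $H_0\ge1$ has an integer basis with entries bounded by $D!H_0^D$. Apply this first to obtain bases of the $U_i$, and then a basis of $W$. Next, $V_i$ has a basis of vectors of $\Lambda_i$ with entries bounded by $4\tau$. If $\delta_i$ is a nonzero maximal minor of this basis, then $\delta_i(V_i\cap\Z^D)\subseteq\Lambda_i$. Multiply the basis of $W$ by $(2\tau+1)\prod_{i\in I}\delta_i$. This gives $w$ independent vectors in $(2\tau+1)\Z^D\cap\bigcap_{i\in I}\Lambda_i$ with entries bounded by $H=(2\tau)^{C_1}$, where $C_1=C_1(D,L)$.

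Their combinations with integer coefficients in $[0,N/(DH))$ can be translated together into $\cube$. The resulting points are more than $2\tau$ apart and have equal remainders for $i\in I$. The other moduli must distinguish them, so
\[
\Big(\frac N{DH}\Big)^w\le q^{L-|I|}\le(3\tau)^LN^{D(L-|I|)/L}.
\]
If \eqref{eq:spread} fails, then $w\ge D(L-|I|)/L+1/L$. This gives $N^{1/L}\le(DH)^D(3\tau)^L$, which is false for large $C$.

\emph{Part 2: counting observations.} Let $\mathcal S$ be the quotient of $(\R^D)^L$ by the subspace
\[
\{(\vv h+\vv v_1,\dots,\vv h+\vv v_L):\vv h\in\R^D,\ \vv v_i\in V_i\}.
\]
Call the image in $\mathcal S$ of an allowed error pattern $(\dr_i)_{i\in[L]}$ its \emph{syndrome}. Let $\sigma$ be the number of syndromes, and choose one pattern for each.

Suppose that $\vv f,\vv f'\in\cube$, with chosen patterns $(\dr_i)$ and $(\dr_i')$, give the same observations. Then $\|\vv f-\vv f'\|_\infty\le2\tau$. The vector $\vv f-\vv f'+\dr_i-\dr_i'$ of $\Lambda_i$ has norm at most $4\tau$, so it lies in $V_i$. The two patterns thus have the same syndrome and are equal. Then $\vv f-\vv f'\in\bigcap_iV_i$, which is zero by \eqref{eq:spread}. Hence $q^L\ge N^D\sigma$.

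\emph{Part 3: reduction to dimension $\rho$.} We choose vectors $\vv u_{i1},\dots,\vv u_{i\kappa},\vv u_i\in U_i$ for every $i$. Let $F$ be the span of the $\kappa L$ vectors $\vv u_{il}$. We require
\begin{equation}\label{eq:rank}
\dim\big(F+\mathrm{span}\{\vv u_i:i\in I\}\big)\ge\kappa L+|I|/k
\end{equation}
for all $I\subseteq[L]$.

For a given $I$, apply Rado's theorem to the list with $\kappa$ copies of each $U_i$ and one more copy for each $i\in I$. Consider a sublist that involves exactly the indices in $J\subseteq[L]$. By \eqref{eq:spread}, its value in Rado's formula is at least
\[
(\kappa+1/k)|J|+\kappa(L-|J|)+|I\setminus J|\ge\kappa L+|I|/k.
\]
So some choice satisfies \eqref{eq:rank} for this $I$, and the choices that fail lie in the zero set of a nonzero polynomial, namely a minor. One choice therefore works for all $I$.

Taking $I=\emptyset$ gives $\dim F^\perp=\rho$. By \eqref{eq:rank}, the functionals $\varphi_i(\vv h)=\vv u_i^\top\vv h$ on $F^\perp$ satisfy the hypothesis of Lemma~\ref{lm:span}. In particular each is nonzero, so we can fix $\vv x_i\in F^\perp$ with $\varphi_i(\vv x_i)=1$.

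\emph{Part 4: counting syndromes.} For $\vv x\in\R^D$, let $\iota_i(\vv x)\in\mathcal S$ be the image of the tuple with $\vv x$ in position $i$ and zeros elsewhere. Suppose that $(\varphi_i)_{i\in B}$ spans the dual of $F^\perp$. We claim that the vectors $\iota_i(\vv x_i)$, $i\notin B$, are independent.

Indeed, let $\sum_ic_i\iota_i(\vv x_i)=0$ with $c_i=0$ on $B$. There is $\vv h$ with $c_i\vv x_i-\vv h\in V_i$ for all $i$. Pairing with the $\vv u_{il}$ gives $\vv h\in F^\perp$, and pairing with $\vv u_i$ gives $\varphi_i(\vv h)=c_i$. The indices in $B$ force $\vv h=\vv 0$, so all $c_i$ vanish.

Expand each $\vv x_i$ in unit vectors. By multilinearity of the exterior product, there are coordinates $j(i)$ for which the vectors $\iota_i(\vv e_{j(i)})$, $i\notin B$, are independent. Different sets $B$ thus give different independent subfamilies, of size $L-|B|$, of the $DL$ vectors $\iota_i(\vv e_j)$. The syndromes are exactly the combinations of these $DL$ vectors with integer coefficients in $[-\tau,\tau]$. Lemmas~\ref{lm:sums} and~\ref{lm:span} now give $\sigma\ge\sum_Bs^{L-|B|}\ge\Psi_k^\rho$.
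\end{proof}

\subsection{Diagonal Moduli That Attain the Bound}

Let $k$ now be an integer. With $k$ scalar moduli, the usual design with common factor $4\tau+1$ needs a product of moduli of at least $(4\tau+1)^{k-1}N$. This exceeds $\Psi_kN$ when $k\ge3$, so a different design is needed. We use the weights
\[
c_i=(s+1)^{i-1}s^{k-i},\quad i\in[k],\qquad\sum_ic_i=\Psi_k.
\]
The next lemma is a form of the lattice tiling by notched cubes \cite{stein,chairs}.

\begin{lemma}\label{lm:chair}
If integers $|x_i|\le s$ satisfy $\Psi_k\mid\sum_ic_ix_i$, then $x_1=\dots=x_k$.
\end{lemma}

\begin{proof}
Write $\sum_ic_ix_i=b\Psi_k$. The polynomial $\sum_i(x_i-b)z^{i-1}$ vanishes at $(s+1)/s$. By Gauss's lemma it is divisible by $sz-(s+1)$ in $\Z[z]$. Hence
\[
x_i-b=s\gamma_{i-1}-(s+1)\gamma_i
\]
for integers $\gamma_i$ with $\gamma_0=\gamma_k=0$. Suppose that these are not all zero. After a change of sign, the last nonzero one, $\gamma_j$, is positive, so $x_{j+1}-b\ge s$. At the first index $i$ where $\gamma_i$ is largest, $x_i-b\le-s-\gamma_i\le-s-1$. Then $x_{j+1}-x_i>2s$, a contradiction.
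\end{proof}

We now choose co-prime moduli whose CRT reconstruction formula approximates these weights.

\begin{lemma}\label{lm:scalar}
Fix positive integers $k$ and $\tau$. As $N\to\infty$, there are $(N,\tau)$-robust scalar moduli $m_1,\dots,m_k$ with $\max_im_i^k\le(1+o(1))\Psi_kN$.
\end{lemma}

\begin{proof}
For $k=1$, take $m_1=N+2\tau$. Let $k\ge2$, fix $0<\delta<1/(2sk\Psi_k)$, and choose distinct primes $\ell_1,\dots,\ell_{k-1}>\max\{k,2/\delta\}$. Put $b_k=0$. For $i<k$, choose $b_i$ divisible by every prime at most $k$, with
\[
b_i\equiv\ell_i\ (\mathrm{mod}\ \ell_i^2),\qquad b_i\equiv i\ (\mathrm{mod}\ \ell_j)\quad(j\ne i).
\]
The $b_i$ are distinct. Among their pairwise differences, $\ell_i$ divides only $\pm(b_i-b_k)$, and it does so exactly once. Put $G_i=\prod_{j\ne i}(b_j-b_i)$, and let $G$ be the largest divisor of $|G_1\cdots G_k|$ co-prime to all $\ell_i$. For $i<k$, we have $G_i=\ell_iG_i'$ with $G_i'\mid G$.

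We take $m_i=t+b_i$ and $M=\prod_im_i$. Fix the class of $t$ modulo $G$ so that all $m_i$ are co-prime to $G$. This is possible: take $t\equiv1$ modulo primes at most $k$, and avoid at most $k$ classes modulo each larger prime. If also $\ell_i\nmid t$ for all $i$, then $\gcd(m_i,G_i)=1$ for all $i\le k$, and the $m_i$ are pairwise co-prime.

Write $u_iG_i+v_im_i=1$. Since $M/m_i\equiv G_i\pmod{m_i}$, the integer $u_i$ is the inverse of $M/m_i$ modulo $m_i$. Also,
\[
\frac{u_i}{m_i}=-\frac{v_i}{G_i}+\frac1{m_iG_i}.
\]
Let $i<k$. The class of $v_i$ modulo $G_i'$ is already fixed, and $v_i\equiv t^{-1}\pmod{\ell_i}$. As $t$ runs over the nonzero classes modulo $\ell_i$, the number $-v_i/G_i$ runs over all but one of $\ell_i$ equally spaced points of $\R/\Z$. One of these is within $1/\ell_i$ of $c_i/\Psi_k$. By the CRT there is thus a fixed arithmetic progression such that, for all large $t$ in it and all $i<k$, the number $u_i/m_i$ is within $\delta$ of $c_i/\Psi_k$ in $\R/\Z$.

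Take the least such $t$ for which
\[
N+s\le M(1/\Psi_k-2sk\delta).
\]
Let $h$ be the difference of two confusable integers, so that $h\equiv x_i\pmod{m_i}$ with $|x_i|\le s$. The CRT formula gives
\[
\frac{h-x_k}M\equiv\sum_{i<k}(x_i-x_k)\frac{u_i}{m_i}\pmod1.
\]
The left side has absolute value less than $1/\Psi_k-2sk\delta$. Since $\sum_ic_i=\Psi_k$, the right side is within $2sk\delta$ of $\sum_{i\le k}c_ix_i/\Psi_k$ in $\R/\Z$. Hence $\Psi_k\mid\sum_ic_ix_i$, and all $x_i$ are equal by Lemma~\ref{lm:chair}. Then $M\mid h-x_k$, so $h=x_k$ and $|h|\le2\tau$. The moduli are therefore robust.

Finally, $\max_im_i^k/N\to(1/\Psi_k-2sk\delta)^{-1}$ as $N\to\infty$, and $\delta$ may be taken arbitrarily small.
\end{proof}

\begin{thm}\label{th:dich}
Let $\rho$ and $g$ be as in \eqref{eq:rho}.
\begin{enumerate}[label=(\alph*)]
\item If $\rho\nmid L$, then $\rho>g$, and for $N\ge C\tau^L$,
\[
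Q_{\infty,\dg}/Q_\infty\asymp\tau^{(\rho-g)/L}.
\]
\item If $\rho\mid L$, then for every fixed $\tau\ge1$,
\[
\lim_{N\to\infty}\frac{Q_{\infty,\dg}^L}{N^D}=\lim_{N\to\infty}\frac{Q_\infty^L}{N^D}=\Psi_{L/\rho}^{\,\rho}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Corollary~\ref{cor:Q} and Theorem~\ref{th:diag}.

For (b), put $k=L/\rho$. Give each modulus $\kappa$ coordinates of its own, with diagonal entries $N+2\tau$. Split the moduli into $\rho$ groups of size $k$. Give each group one of the remaining $\rho$ coordinates, with the entries from Lemma~\ref{lm:scalar}. Set all other diagonal entries to $1$. Every coordinate is recovered to within $\tau$, so
\[
Q_{\infty,\dg}^L\le(1+o(1))N^{\kappa L}(\Psi_kN)^\rho=(1+o(1))N^D\Psi_k^\rho.
\]
Theorem~\ref{th:sharp} and $Q_\infty\le Q_{\infty,\dg}$ complete the proof.
\end{proof}

The case $D=1$ of part (b) gives the sharp constant $(2\tau+1)^L-(2\tau)^L$ for the scalar robust CRT in this model.

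\section{Robustness in the Euclidean Norm}\label{s5}

If each coordinate is estimated from a different remainder, the Euclidean error can reach $\tau\sqrt D$. Keeping it at most $\tau$ requires a lattice with a long shortest vector. We show that one such lattice is necessary and that one is enough.

\subsection{The Feasible Sampling Rates}

\begin{lemma}\label{lm:fat}
There is $\varepsilon=\varepsilon(D,L)>0$ with the following property. If $N\ge C\tau$ and the moduli are $(N,\tau)$-robust in the Euclidean norm, then for some $l$ all nonzero vectors of $\Lambda_l$ have Euclidean norm at least $\varepsilon\tau$.
\end{lemma}

\begin{proof}
Choose $c\in(0,1)$ so that a central slab of half-width $c$ contains less than $1/L$ of the measure of the unit sphere. Put $\theta=\sqrt{1-c^2}$ and $\varepsilon=(1-\theta)/(2\sqrt D)$.

Suppose that each $\Lambda_i$ contains $\vv v_i\ne\vv 0$ with $\|\vv v_i\|_2<\varepsilon\tau$. In particular, $\varepsilon\tau>1$. By the choice of $c$, some unit vector $\vv u$ satisfies $|\vv u^\top\vv v_i|\ge c\|\vv v_i\|_2$ for all $i$. It is within distance $\theta$ of every line $\R\vv v_i$.

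Round $(\tau+\sqrt D)\vv u$ to a nearest integer vector $\vv w$. Then $\|\vv w\|_2>\tau$, while the distance from $\vv w$ to $\Z\vv v_i$ is at most
\[
\theta(\tau+\sqrt D)+\frac{\sqrt D}2+\frac{\varepsilon\tau}2\le(\theta+2\varepsilon\sqrt D)\tau=\tau.
\]
Choose $\vv f_0$ with $\vv f_0\pm\vv w\in\cube$. Both points can produce the error-free remainders of $\vv f_0$. They are more than $2\tau$ apart, a contradiction.
\end{proof}

\begin{thm}\label{th:eregion}
There is $C=C(D,L)$ such that the following holds for $N\ge C\tau$ and $q_1,\dots,q_L\ge1$. Put
\[
\Theta_l=\max\Big\{\tau^D,\ \frac{N^D}{\prod_{i\ne l}\Phi(q_i)}\Big\}.
\]
Moduli with $|\det\vv M_i|\le q_i$ that are $(N,\tau)$-robust in the Euclidean norm exist if $q_l\ge C\Theta_l$ for some $l$. They exist only if $q_l\ge\Theta_l/C$ for some $l$.
\end{thm}

\begin{proof}
For necessity, take $l$ from Lemma~\ref{lm:fat}. Lemma~\ref{lm:cells} gives $1\le K_l\lesssim q_l/\tau^D$ and $K_i\lesssim\Phi(q_i)$. Together with \eqref{eq:cells}, this gives $q_l\gtrsim\Theta_l$.

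For sufficiency, let $C_0$ be a large constant and $C\ge C_0^L$. Put $Y=q_l/(C_0\tau^D)\ge1$. Since $\Phi(q/C_0)\ge\Phi(q)/C_0$, we have
\[
Y\prod_{i\ne l}\Phi(q_i/C_0)\ge X^D.
\]
Carry out the construction in Theorem~\ref{th:region}(b) with the constant $C_0$, and with $Y$ in place of $\Phi(q_l/C_0)$. Add to $\Lambda_l$ the congruences $h_j\equiv0\pmod\Gamma$ for all $j$. The index of $\Lambda_l$ in $\Gamma\Z^D$ is at most the product of its numbers $p_\nu$, which is $\lesssim Y$. Its rate is thus $\lesssim\tau^DY=q_l/C_0$, and so is at most $q_l$. The last assertion of Lemma~\ref{lm:align} gives robustness.
\end{proof}

\subsection{Comparison with Diagonal Moduli}

\begin{thm}\label{th:edich}
Let $L>D$ and $N\ge C\tau^L$. Then $Q_2^L\asymp N^D\tau^{L-1}$. If $D\mid L-1$, then $Q_{2,\dg}\asymp Q_2$. Otherwise $Q_{2,\dg}^L\gtrsim N^D\tau^L$.
\end{thm}

\begin{proof}
Put $q_0=(N^D\tau^{L-1})^{1/L}$. The hypotheses give $\tau^D\le q_0\le N$. Hence $\Phi(q_0)=q_0/\tau$ and $N^D/\Phi(q_0)^{L-1}=q_0$, and Theorem~\ref{th:eregion} gives $Q_2\lesssim q_0$. Conversely, a feasible common rate bound $q$ satisfies $q\gtrsim\tau^D$, so $\Phi(q)\lesssim q/\tau$. The same theorem gives $q\gtrsim N^D(\tau/q)^{L-1}$, that is, $q\gtrsim q_0$.

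Suppose that $L-1=kD$. Choose distinct primes $p_1,\dots,p_L$, where $p_1$ exceeds $q_0^{1/D}/\tau$ and the others exceed $q_0/\tau$, each by a factor of at most $2^L$. Put $\vv M_1=\Gamma p_1\vv I$. Assign $k$ of the other moduli to each coordinate, with diagonal entry $\Gamma p_i$ there and $1$ elsewhere. In each coordinate, the product of the primes exceeds $(q_0^{1/D}/\tau)(q_0/\tau)^k=X$. Lemma~\ref{lm:align} gives Euclidean robustness, and all rates are $\lesssim q_0$.

Now suppose that $D\nmid L-1$, so $D\ge2$. Take robust diagonal moduli with rates at most $q$. By Lemma~\ref{lm:fat}, some modulus $l$ has $m_{lj}\ge\varepsilon\tau$ for all $j$. Its factor in \eqref{eq:diagcount} is thus $\lesssim m_{lj}/\tau$, and $q\gtrsim\tau^2$. For $i\ne l$, define edges as in the proof of Theorem~\ref{th:diag}.

Multiply \eqref{eq:diagcount} over all $j$. Modulus $l$ contributes $\lesssim q/\tau^D$. Any other modulus contributes at most $q/\tau$ if it has exactly one edge, and $\lesssim q/\tau^2$ if it has none or several. If the latter happens at least once, then $X^D\lesssim q^L/\tau^{D+L}$, as required.

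Otherwise each $i\ne l$ has exactly one edge, and $q>\tau$. Some coordinate $j$ meets $k\ge\lceil(L-1)/D\rceil\ge L/D$ of these edges. Multiply \eqref{eq:diagcount} over the other coordinates and use $\prod_{j'\ne j}m_{lj'}\lesssim q/\tau$. This gives
\[
N^{D-1}\lesssim(q/\tau)^{L-k}\le(q/\tau)^{L(D-1)/D},
\]
so again $q^L\gtrsim N^D\tau^L$.
\end{proof}

\section{A Numerical Example}\label{s6}

The advantage is visible at moderate sizes. The figures below are proved bounds, not simulation results. Take $D=2$, $L=3$ and the maximum norm, so that $\Gamma=8\tau+1$. For an integer $t\ge2$, let
\begin{gather*}
\vv M_1=\dg(\Gamma(t^2-1),1),\quad\vv M_2=\dg(1,\Gamma(t^2-t)),\\
\vv M_3=\begin{pmatrix}1&0\\-1&\Gamma t^2\end{pmatrix}.
\end{gather*}
These moduli observe $f_1$, $f_2$ and $f_1+f_2$. A common lattice vector has the form $\Gamma((t^2-1)y_1,(t^2-t)y_2)^\top$ with $t^2\mid y_1+ty_2$. As in the digit argument of \cite{pms}, $|y_1|,|y_2|<t$ forces $y_1=y_2=0$. Lemma~\ref{lm:align} therefore applies with $N=\Gamma t^2(t-1)-2\tau$. For $\tau=t=10$, all rates are at most $8100$ and $N=72880$.

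Now consider any three robust diagonal moduli with the same $\tau$ and rate bound, and with $N>8100$. Fix a coordinate $j$. Entries $m_{ij}\le41$ cannot prevent any two values from being confused, so discard them. At least two entries must remain. On two of them, choose $41$ error pairs with distinct differences, and use zero errors elsewhere. As in Part~2 of the proof of Theorem~\ref{th:sharp}, the resulting $41N$ observations of this coordinate are distinct. Hence $\prod_im_{ij}\ge41N$ for $j=1,2$, which gives $N\le8100^{3/2}/41<17781$.

For moduli that satisfy the conditions of \cite{MD2} or \cite{GX}, Proposition~\ref{pr:old} gives $N\le8100^{3/2}/441<1654$. The cube of our example thus has more than $16$ times as many points as that of any diagonal design, and more than $1900$ times as many as that of any design certified by those conditions.

\section{Conclusion}\label{s7}

For a cube of side $N\ge C\tau$, with errors measured modulo the lattices, we determined the feasible sampling rates of the robust MD-CRT up to constant factors in two norms. Whether non-diagonal moduli help is decided by divisibility. In the maximum norm, their advantage on large cubes grows as a power of $\tau$ when $\rho\nmid L$, and it vanishes as $N\to\infty$ for each fixed $\tau$ when $\rho\mid L$. In the Euclidean norm with $L>D$ and $N\ge C\tau^L$, it is unbounded exactly when $D\nmid L-1$.

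We constrained only the determinants. The short lattice vectors that make the gains possible also lead to unbalanced sampling patterns, and we have not determined the tradeoff under an additional bound on per-dimension rates. The leading constants for $\rho\nmid L$ and for the Euclidean norm also remain to be found.

\end{document}
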